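# Exponential inequalities for convex families of supermartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the general exponential inequality of Fan, Grama and Liu from one supermartingale to a family that depends affinely on a parameter in a convex set. The parameter may be chosen after the data are seen. Suppose that the predictable terms are convex and continuous in the parameter, and that the set has finite martingale radius $r$. Then the original bound holds with two changes: the level is raised by $ra$, and the bound $v^2$ on the squared variation enters as $(v+rb)^2$. Here $a$ and $b$ bound two norms of the sequence of Lipschitz constants of the increments. For the positive part of a ball in $\ell^2$, with $a^2/b^2$ an integer and unrestricted horizon, the bound is asymptotically attained at high levels, constant factor included. For every bounded separable convex set, the radius is optimal up to a factor 8. We also find the exact horizon-free bound for sums in $\ell^2$ when squares are replaced by squared norms in both the hypothesis and the conclusion.

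*AMS subject classification:* 60E15; 60G42.

## 1. Introduction

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be a filtration on a probability space $(\Omega,\mathcal F,\mathbf P)$. Given real supermartingale differences $(\xi_i,\mathcal F_i)$ and nonnegative $\mathcal F_{i-1}$-measurable variables $V_{i-1}$, write
$$S_k=\sum_{i=1}^k\xi_i,\qquad [S]_k=\sum_{i=1}^k\xi_i^2,\qquad W_k=\sum_{i=1}^kV_{i-1}.$$
Our starting point is Theorem 2.1 of Fan, Grama and Liu [7].

**Theorem A.** *Let $\lambda>0$ and $f,g\ge0$. Suppose that, for all $i$,*
$$\mathbf E\big(e^{\lambda\xi_i-g\xi_i^2}\mid\mathcal F_{i-1}\big)\le1+fV_{i-1}.\tag{1.1}$$
*Then, for all $x,v,w>0$,*
$$\mathbf P\big(S_k\ge x,\ [S]_k\le v^2,\ W_k\le w\text{ for some }k\le n\big)\le e^{-\lambda x+gv^2}\Big(1+\frac{fw}n\Big)^n.\tag{1.2}$$

With $g=0$ this contains Freedman's inequality [8]. With $g>0$ it reaches variables without exponential moments, as in de la Peña [5] and Delyon [6].

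Howard et al. [9] turned such bounds into line-crossing inequalities and treated matrices, with a dimensional factor. For operators, an intrinsic dimension can replace that factor [14]. In smooth normed spaces there are the inequalities of Pinelis [16], Rakhlin and Sridharan [18], Martinez-Taboada and Ramdas [13], and Juškevičius and Šileikis [11]. Their variance terms are built from the norms of the increments.

In Euclidean and Hilbert spaces, Chugg and Ramdas [4], Akhavan et al. [1] and Janz [10] obtained self-normalized bounds with log-determinants. Janz also derived a norm bound in terms of the trace and the operator norm of the predictable covariance. We know of no earlier result that keeps, for an infinite-dimensional family, both the coefficient $g$ and the squared variation of the individual member, or that determines the price of doing so.

Under (1.1) alone, and with $n$ unrestricted, the bound (1.2) is asymptotically attained as $x\to\infty$; see Theorem 2.5(i). We therefore improve Theorem A by enlarging its event.

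In Theorem 2.1, condition (1.1) is imposed on each member of a family $\xi_i(u)$, where $u$ ranges over a bounded separable convex set $K$. We assume that $\xi_i(u)$ is affine and $L_i$-Lipschitz in $u$, and that $V_{i-1}(u)$ is convex and continuous. If $K$ lies in a Hilbert ball of radius $r$, the result reads
$$\begin{aligned}\mathbf P\Big(&S_k(u)\ge x+ra,\ [S]_k(u)\le v^2,\ W_k(u)\le w,\ \textstyle\sum_{i\le k}L_i^2\le a^2,\ \max_{i\le k}L_i\le b\\&\text{for some }k\le n\text{ and some }u\in K\Big)\le e^{-\lambda x+g(v+rb)^2}\Big(1+\frac{fw}n\Big)^n.\end{aligned}\tag{1.3}$$
Theorem A is the case $r=0$. No dimension or covering number appears, and the constraints on $[S]_k$ and $W_k$ concern only the selected member. For a general $K$, the number $r$ is a radius defined through $K$-valued martingales.

The main new feature is the term $(v+rb)^2$. Theorem 2.5 shows that it is exact. When $a^2/b^2$ is an integer, the supremum of the probability in (1.3), over all $n$ and all such families, is asymptotic to $\exp\{-\lambda x+g(v+rb)^2+fw\}$ as $x\to\infty$.

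In Theorem 2.6, the increments lie in a Hilbert space, $g>0$, and squares are replaced by squared norms. The bound (1.2) then holds for $\|S_k\|$ up to an explicit factor that grows polynomially in $v$. In $\ell^2$, with $n$ unrestricted, this factor is exact whenever the bound is less than one.

Several ingredients are borrowed. The passage from pathwise regret bounds to martingale inequalities is due to Rakhlin and Sridharan [18]. Our predictable points come from the follow-the-regularized-leader rule with composite terms; see McMahan [15]. The construction of a uniformly convex function from martingales is Pisier's [17], and it was used for regret bounds by Srebro, Sridharan and Tewari [19]. Expressions of the form $(v+rb)^2$ occur in the deterministic loss bounds of Cesa-Bianchi, Long and Warmuth [3] for gradient descent.

Section 2 states the results and Section 3 gives two applications. The proofs occupy Sections 4–7.

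## 2. Main results

Let $K$ be a nonempty, bounded, separable and convex subset of a real normed space. For $u\in K$, let $\xi_i(u)$ be real and $\mathcal F_i$-measurable, and let $V_{i-1}(u)\ge0$ be $\mathcal F_{i-1}$-measurable. We speak of a *convex family* if, for every outcome and every $i$:

* the map $u\mapsto\xi_i(u)$ is affine, and $|\xi_i(u)-\xi_i(u')|\le L_i\|u-u'\|$ for a finite random variable $L_i\ge0$;
* the map $u\mapsto V_{i-1}(u)$ is convex and continuous.

Define $S_k(u)$, $[S]_k(u)$ and $W_k(u)$ as in the introduction.

Fix $q\in[2,\infty)$, and define $p$ and $s$ by $1/p=1-1/q$ and $1/s=1/2-1/q$. Thus $p=2$ and $s=\infty$ when $q=2$. For $a,b>0$, set
$$E_k=\big\{\|(L_1,\dots,L_k)\|_p\le a,\ \ \|(L_1,\dots,L_k)\|_s\le b\big\},$$
$$\mathcal A(y)=\bigcup_{k=1}^n\ \bigcup_{u\in K}\big\{S_k(u)\ge y,\ [S]_k(u)\le v^2,\ W_k(u)\le w\big\}\cap E_k .$$
If such a union is not measurable, $\mathbf P$ denotes outer probability.

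A *dyadic martingale in $K$* is a finite $K$-valued sequence $U_j=U_0+\sum_{i\le j}\varepsilon_ih_i$. Here $U_0$ is deterministic, the $\varepsilon_i$ are independent Rademacher signs, and $h_i$ is a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$. With $c_q=2^{q-1}-1$, the *martingale radius* of $K$ is
$$r_q(K)=\Big(c_q\sup\mathbf E\sum_j\|h_j\|^q\Big)^{1/q},$$
where the supremum runs over all dyadic martingales in $K$.

If $\Psi:K\to[0,\Theta]$ satisfies $\frac12\Psi(u+h)+\frac12\Psi(u-h)\ge\Psi(u)+\|h\|^q$, then telescoping gives $r_q(K)^q\le c_q\Theta$. This yields the following estimates.

* In a Hilbert ball of radius $R$, $r_2(K)\le R$, by the parallelogram law.
* In an $L^q$ ball of radius $R$, $r_q(K)\le2R$, by Clarkson's inequality.
* For the probability simplex in $\ell^1_d$, $r_2(K)\le\sqrt{2\log d}$, by Pinsker's inequality.
* If a separable Banach space satisfies $\|y+z\|^2+\|y-z\|^2\le2\|y\|^2+2D^2\|z\|^2$, then its dual unit ball has $r_2(K)\le D$. Indeed, $\Psi=D^2\|\cdot\|^2$ is admissible by the duality of smoothness and convexity [2].

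**Theorem 2.1.** *Let $r_q(K)\le r<\infty$, $\lambda>0$ and $f,g\ge0$. Suppose that a convex family satisfies, for each $i$ and each $u\in K$,*
$$\mathbf E\big(e^{\lambda\xi_i(u)-g\xi_i(u)^2}\mid\mathcal F_{i-1}\big)\le1+fV_{i-1}(u)\quad\text{a.s.}\tag{2.1}$$
*Then, for all $x,v,w,a,b>0$,*
$$\mathbf P\big(\mathcal A(x+ra)\big)\le\exp\Big\{-\lambda x+g(v+rb)^2+n\log\Big(1+\frac{fw}n\Big)\Big\}\tag{2.2}$$
$$\le\exp\big\{-\lambda x+g(v+rb)^2+fw\big\}.\tag{2.3}$$

A single point has radius zero, so Theorem A is a special case. No moment condition is imposed on the $L_i$.

**Remark 2.2.** There is also a line-crossing form, in the sense of [9]. Let $r,\delta,t>0$. With probability at least $1-e^{-t}$, simultaneously for all $u\in K$ and all $k\le n$ such that $E_k$ occurs,
$$\lambda S_k(u)\le t+g(1+\delta)[S]_k(u)+fW_k(u)+\lambda ra+g(1+\delta^{-1})r^2b^2.\tag{2.4}$$
Both (2.3) and (2.4) remain true if the right-hand side of (2.1) is replaced by $e^{fV_{i-1}(u)}$.

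In the next two corollaries, the family is convex, each $(\xi_i(u),\mathcal F_i)$ is a sequence of supermartingale differences, $r_q(K)\le r<\infty$, and $\bar v=v+rb$.

**Corollary 2.3.** *(i) If $\mathbf E(\xi_i(u)^2\mid\mathcal F_{i-1})\le V_{i-1}(u)$ for all $i$ and $u$, then*
$$\mathbf P\big(\mathcal A(x+ra)\big)\le\exp\Big\{-\frac{3x^2}{2(\bar v^2+2w)}\Big\}.$$
*(ii) If $\mathbf E((\xi_i(u)^-)^3\mid\mathcal F_{i-1})\le V_{i-1}(u)$ for all $i$ and $u$, then*
$$\mathbf P\big(\mathcal A(x+ra)\big)\le\inf_{\lambda>0}\exp\Big\{-\lambda x+\frac{\lambda^2\bar v^2}2+\frac{\lambda^3w}3\Big\}.$$

For $r=0$, these are inequalities of Delyon [6] and of [7], respectively. The next result involves no conditional variance. For $r=0$ it is again in [7].

**Corollary 2.4.** *If $\xi_i(u)\ge-1$ for all $i$ and $u$, then, taking $V_{i-1}\equiv0$,*
$$\mathbf P\big(\mathcal A(x+ra)\big)\le\Big(1+\frac x{\bar v^2}\Big)^{\bar v^2}e^{-x}.\tag{2.5}$$

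We turn to optimality. For $R\ge0$, let $K_R=\{u\in\ell^q:\ u_j\ge0\text{ for all }j,\ \|u\|_q\le R\}$.

**Theorem 2.5.** *All families below are convex families of supermartingale differences.*

*(i) Fix $\lambda,v,w,L>0$, $f,g,R\ge0$ and an integer $m\ge1$. Put $a=Lm^{1/p}$ and $b=Lm^{1/s}$. Let $\Pi(x)$ be the supremum of $\mathbf P(\mathcal A(x+Ra))$ over all $n$ and all families on $K_R$ satisfying (2.1). Then*
$$\liminf_{x\to\infty}\frac{\Pi(x)}{\exp\{-\lambda x+g(v+Rb)^2+fw\}}\ge1.$$
*For $q=2$, the ratio tends to $1$.*

*(ii) Let $q=2$. Suppose that $m=(v+Rb)^2$ is an integer and $a=b\sqrt m$. For every $x>0$, the supremum of $\mathbf P(\mathcal A(x+Ra))$ over all $n$ and all families on $K_R$ with independent increments $\xi_i(u)\ge-1$ and $V_{i-1}\equiv0$ is at least*
$$\frac1{e\sqrt m}\Big(1+\frac xm\Big)^me^{-x}.$$

*(iii) Let $K$ be any nonempty bounded separable convex set, and let $c\ge0$. Suppose that Theorem 2.1 holds on $K$ with $c$ in place of $r$, for all $n$, all families and all values of the parameters. Then $r_q(K)\le8c$.*

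Part (i) concerns condition (2.1) at one value of $\lambda$. Part (ii) shows that $\bar v$ is still the correct quantity in (2.5), where $\lambda$ has been optimized. Part (iii) shows in particular that a finite radius is necessary. We do not determine the exact constant for $q>2$, or the exact bound for fixed $n$.

Finally, we keep only the three constraints of Theorem A and read squares as squared norms. Let the $\xi_i$ be adapted with values in a separable real Hilbert space $H$. Put $[S]_k=\sum_{i\le k}\|\xi_i\|^2$, and let $V_{i-1}\ge0$ be real and $\mathcal F_{i-1}$-measurable.

**Theorem 2.6.** *Let $\lambda,g>0$ and $f\ge0$. Suppose that, for each $i$ and each unit vector $u$,*
$$\mathbf E\big(e^{\lambda\langle u,\xi_i\rangle-g\|\xi_i\|^2}\mid\mathcal F_{i-1}\big)\le1+fV_{i-1}\quad\text{a.s.}\tag{2.6}$$
*For $v>0$, let $\rho$ be the unique positive solution of*
$$\lambda\rho=gv^2+\frac{\lambda^2}{2g}\log\Big(1+\frac{2g\rho}\lambda\Big).\tag{2.7}$$
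*Then, for all $x,v,w>0$,*
$$\mathbf P\big(\|S_k\|\ge x,\ [S]_k\le v^2,\ W_k\le w\text{ for some }k\le n\big)\le e^{-\lambda(x-\rho)}\Big(1+\frac{fw}n\Big)^n.\tag{2.8}$$
*If $H=\ell^2$, the supremum of this probability over all $n$ and all martingale differences satisfying (2.6) equals $\min\{1,e^{-\lambda(x-\rho)+fw}\}$.*

Condition (2.6) holds whenever every projection $\langle u,\xi_i\rangle$ satisfies (1.1). By (2.7), the bound (2.8) is the bound (1.2) multiplied by
$$(1+2g\rho/\lambda)^{\lambda^2/(2g)}.$$
For fixed $\lambda$ and $g$, this factor has order $v^{\lambda^2/g}$ as $v\to\infty$. Polynomial factors for Hilbert-valued martingales appear, under other conditions, in Kallenberg and Sztencel [12].

## 3. Applications to statistical estimation

In this section $H$ is a separable real Hilbert space.

**1. Linear regression models.** Let $X_k=\langle\theta,\phi_k\rangle+\varepsilon_k$, where $\phi_k\in H$ is $\mathcal F_{k-1}$-measurable and square integrable. The adapted noise is only required to satisfy $\mathbf E(\varepsilon_k\mid\mathcal F_{k-1})=0$ and $\mathbf E(\varepsilon_k^2\mid\mathcal F_{k-1})\le\sigma^2$. Put
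$$G_n=\sum_{k\le n}\phi_k\otimes\phi_k,\qquad \Gamma_n=\sum_{k\le n}\varepsilon_k^2\,\phi_k\otimes\phi_k.$$
Let $\theta_n$ be a least-squares estimator, that is, a solution of $G_n\theta_n=\sum_{k\le n}X_k\phi_k$.

**Theorem 3.1.** *For all $x,v,w,a,b>0$,*
$$\begin{aligned}\mathbf P\Big(&\|G_n(\theta_n-\theta)\|\ge a+x,\ \operatorname{tr}\Gamma_n\le a^2,\ \|\Gamma_n\|_{\rm op}\le v^2,\\&\sigma^2\|G_n\|_{\rm op}\le w,\ \max_{k\le n}\|\varepsilon_k\phi_k\|\le b\Big)\le\exp\Big\{-\frac{3x^2}{2((v+b)^2+2w)}\Big\}.\end{aligned}$$

When $b$ is negligible compared with $v$ and $v^2\approx w$, the exponent is close to the Gaussian value $-x^2/(2w)$, although the noise has only two moments.

**2. Estimation of a mean.** Let $X_i\in H$ be adapted, with $\mathbf E(X_i\mid\mathcal F_{i-1})=\mu$ and $\|X_i-\mu\|\le1$. Put $C_k=\sum_{i\le k}(X_i-\mu)\otimes(X_i-\mu)$.

**Theorem 3.2.** *Fix $a,v,t>0$. With probability at least $1-e^{-t}$, for all $k\le n$ such that $\operatorname{tr}C_k\le a^2$ and $\|C_k\|_{\rm op}\le v^2$,*
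$$\Big\|\sum_{i\le k}(X_i-\mu)\Big\|\le a+(v+1)\sqrt{2t}+t.$$

For a candidate value of $\mu$, every quantity here is observable, so the statement can be inverted into a confidence set. Bounds whose variance term is a trace, such as those in [13, 16], have a leading term of order $a\sqrt t$. Theorem 3.2 improves on that order when $1\ll t\ll a^2$ and $v+1\ll a$. Trace bounds can be better when $v$ is close to $a$.

## 4. Proof of Theorem 2.1 and its corollaries

We may assume $r>0$. For $r=0$, apply the result with $r'>0$ and $x-r'a$, and let $r'\to0$.

Let $\Phi(u)$ be the supremum of $c_q\mathbf E\sum_j\|h_j\|^q$ over dyadic martingales in $K$ starting at $u$. Then $0\le\Phi\le r^q$. Making a first step $\pm h$ and continuing almost optimally, we get
$$\Phi(u)\ge\tfrac12\Phi(u+h)+\tfrac12\Phi(u-h)+c_q\|h\|^q\qquad\text{whenever }u\pm h\in K.\tag{4.1}$$
Fix an enumerated countable dense set $K_0\subseteq K$ that is closed under taking midpoints.

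**Lemma 4.1.** *For $\beta,\epsilon>0$ there is $\epsilon'>0$ with the following property. Let $G=C+\beta\Phi$, where $C$ is any real concave function on $K$ that is bounded above. If $u'\in K_0$ and $G(u')\ge\sup_{K_0}G-\epsilon'$, then*
$$G(u)\le G(u')-\beta\|u-u'\|^q+\epsilon\qquad\text{for all }u\in K_0.$$

*Proof.* Put $t=\|u-u'\|$ and $\Delta_j=G(u')-G(u'+2^{-j}(u-u'))$. By concavity and (4.1),
$$\Delta_{j+1}\le\tfrac12\Delta_j-\beta c_q2^{-(j+1)q}t^q.$$
Multiply by $2^{j+1}$ and sum over $0\le j<N$. Since $c_q\sum_{j=1}^N2^{-j(q-1)}=1-2^{-N(q-1)}$ and $\Delta_N\ge-\epsilon'$, we obtain
$$\Delta_0\ge-2^N\epsilon'+\beta t^q\big(1-2^{-N(q-1)}\big).$$
Choose $N$ with $\beta(\operatorname{diam}K)^q2^{-N(q-1)}\le\epsilon/2$, and take $\epsilon'=2^{-N-1}\epsilon$. ∎

The next lemma compares the whole family with one predictably chosen sequence.

**Lemma 4.2.** *Let $\delta,\epsilon>0$ and $\kappa\ge0$. There are $\mathcal F_{i-1}$-measurable points $u_i\in K_0$ such that, with*
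$$Y_i=\lambda\xi_i(u_i)-g\xi_i(u_i)^2-\kappa V_{i-1}(u_i),$$
*the following holds on $E_k$, for every $k\le n$ and every $u\in K$:*
$$\lambda S_k(u)-g(1+\delta)[S]_k(u)-\kappa W_k(u)\le\sum_{i\le k}Y_i+\lambda ra+g(1+\delta^{-1})r^2b^2+k\epsilon.\tag{4.2}$$

*Proof.* Put $\gamma=g(1+\delta^{-1})$ and $\chi(t)=\lambda at+\gamma b^2t^2$. As $q\ge2$, the function $y\mapsto\chi(y^{1/q})$ is concave. Let $\beta>0$ be its derivative at $y=r^q$. Then
$$\chi(t)-\beta t^q\le\chi(r)-\beta r^q\qquad\text{for all }t\ge0.\tag{4.3}$$
Define
$$G_k(u)=\lambda S_k(u)-g(1+\delta)[S]_k(u)-\kappa W_k(u)+\beta\Phi(u),\qquad M_k=\sup_{K_0}G_k.$$
The function $\widetilde G_i=G_{i-1}-\kappa V_{i-1}$ is $\mathcal F_{i-1}$-measurable and has the form required in Lemma 4.1. Let $u_i$ be the first point of $K_0$ at which $\widetilde G_i$ is within $\epsilon'$ of its supremum over $K_0$.

Take $u\in K_0$ and put $t=\|u-u_i\|$. The Lipschitz condition gives
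$$\xi_i(u)\le\xi_i(u_i)+L_it,\qquad \xi_i(u_i)^2\le(1+\delta)\xi_i(u)^2+(1+\delta^{-1})L_i^2t^2.$$
Together with Lemma 4.1, this yields
$$\begin{aligned}G_i(u)&=\widetilde G_i(u)+\lambda\xi_i(u)-g(1+\delta)\xi_i(u)^2\\&\le G_{i-1}(u_i)+Y_i+\epsilon+\lambda L_it+\gamma L_i^2t^2-\beta t^q.\end{aligned}$$
Let $t_i$ maximize the sum of the last three terms over $[0,\operatorname{diam}K]$. Then
$$M_i\le M_{i-1}+Y_i+\epsilon+\lambda L_it_i+\gamma L_i^2t_i^2-\beta t_i^q.$$
Put $\bar t=\|(t_1,\dots,t_k)\|_q$. On $E_k$, Hölder's inequality gives
$$\sum_{i\le k}L_it_i\le a\bar t,\qquad\sum_{i\le k}L_i^2t_i^2\le b^2\bar t^{\,2}.$$
Summing over $i$, and using $M_0\le\beta r^q$ and (4.3), we find
$$M_k\le\beta r^q+\sum_{i\le k}Y_i+k\epsilon+\chi(\bar t)-\beta\bar t^{\,q}\le\sum_{i\le k}Y_i+k\epsilon+\chi(r).$$
Since $\Phi\ge0$, this proves (4.2) on $K_0$. The left-hand side of (4.2) is continuous in $u$, so (4.2) holds on $K$. ∎

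*Proof of Theorem 2.1.* Put
$$y=\frac{fw}n,\qquad\kappa=\frac f{1+y},\qquad\alpha=\log(1+y)-\frac y{1+y}\ge0.$$
By concavity of the logarithm, $\log(1+fV)\le\alpha+\kappa V$ for all $V\ge0$. Also $n\alpha+\kappa w=n\log(1+y)$.

Apply Lemma 4.2 with $\delta=rb/v$. Each $u_i$ is predictable and takes countably many values, so (2.1) holds with $u=u_i$. Hence
$$Z_k=\exp\Big\{\sum_{i\le k}Y_i-k\alpha\Big\}$$
is a nonnegative supermartingale with $Z_0=1$. Our choice of $\delta$ gives
$$(1+\delta)v^2+(1+\delta^{-1})r^2b^2=(v+rb)^2.$$
Thus, on $\mathcal A(x+ra)$, inequality (4.2) shows that for some $k\le n$,
$$\log Z_k\ge\lambda x-g(v+rb)^2-n\log(1+y)-n\epsilon.$$
Ville's inequality $\mathbf P(\max_kZ_k\ge z)\le1/z$ and the limit $\epsilon\to0$ give (2.2). Inequality (2.3) follows from $\log(1+y)\le y$. ∎

*Proof of Remark 2.2.* Take $\kappa=f$ and $\alpha=0$. Then $Z_k$ is a supermartingale under the weaker condition, and the argument above gives (2.3). For arbitrary $\delta$, a failure of (2.4) forces $\max_k\log Z_k\ge t-n\epsilon$. Apply Ville's inequality and let $\epsilon\to0$. ∎

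*Proof of Corollary 2.3.* We use two elementary inequalities, from [6] and [7] respectively:
$$e^{t-t^2/6}\le1+t+t^2/3,\qquad e^{t-t^2/2}\le1+t+(t^-)^3/3\qquad(t\in\mathbf R).$$
They give (2.1) with $(g,f)=(\lambda^2/6,\lambda^2/3)$ in case (i), and with $(g,f)=(\lambda^2/2,\lambda^3/3)$ in case (ii). Apply (2.3), taking $\lambda=3x/(\bar v^2+2w)$ in case (i). ∎

*Proof of Corollary 2.4.* Let $0<\lambda<1$ and $g=-\lambda-\log(1-\lambda)$. The function $(\log(1+y)-y)/y^2$ increases on $(-1,\infty)$. As in [7], it follows that $e^{\lambda t-gt^2}\le1+\lambda t$ for $t\ge-1$. So (2.1) holds with $f=0$. Take $\lambda=x/(\bar v^2+x)$ in (2.3). ∎

## 5. Proof of Theorem 2.5

Parts (i) and (ii) share a construction. Let $J_i$ be uniform on the block $\{(i-1)d+1,\dots,id\}$, independently of the past and of the type of the $i$-th step. By Hölder's inequality,
$$\mathbf E\,u_{J_i}\le Rd^{-1/q}\qquad\text{for }u\in K_R.\tag{5.1}$$
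Given $\tau,z,M>0$, we use three types of step:

* an *up* step, $\xi_i(u)=\tau$;
* a *down* step, $\xi_i(u)=-z+Lu_{J_i}$;
* a *lost* step, $\xi_i(u)=-M$.

Take $L_i=L$ at down steps and $L_i=0$ otherwise, and use the natural filtration.

Let $n=N+m$, and let $\mathcal E$ be the event that there are $N$ up steps and $m$ down steps. On $\mathcal E$, the event $E_n$ occurs with $a=Lm^{1/p}$ and $b=Lm^{1/s}$. Let $u^*\in K_R$ have coordinates $Rm^{-1/q}$ at the $m$ indices $J_i$ of the down steps, and zero elsewhere. On $\mathcal E$,
$$S_n(u^*)=N\tau-mz+Ra,\qquad[S]_n(u^*)=N\tau^2+(z\sqrt m-Rb)^2.\tag{5.2}$$

*Proof of (i).* Fix $0<v'<v$ and $x>fw/\lambda$. Put
$$z=\frac{v'+Rb}{\sqrt m},\qquad\tau=\frac{x+mz}N,\qquad V_{i-1}\equiv\frac wn.$$
By (5.2), $\mathcal E\subseteq\mathcal A(x+Ra)$ for large $N$. Write $\psi(t)=\lambda t-gt^2$ and
$$\theta=1+\frac{fw}n,\qquad A=e^{\psi(\tau)},\qquad B=e^{\psi(-z)}.$$
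Since $N(A-\theta)\to\lambda(x+mz)-fw>0$, we have $B<1\le\theta<A$ for large $N$. Set $\pi=(A-\theta)/(A-B)$, so that $(1-\pi)A+\pi B=\theta$.

Each step is lost with probability $\epsilon\in(0,1)$. Otherwise it is drawn as follows. While fewer than $m$ down steps have occurred, it is down with probability $\pi$ and up with probability $1-\pi$. Afterwards, it is up with probability $\theta/A$ and lost with probability $1-\theta/A$.

The function $e^\psi$ is Lipschitz on $[-z,-z+LR]$. By (5.1), there is a constant $C$, independent of $u$, $d$ and $M$, such that
$$\mathbf E\big(e^{\psi(\xi_i(u))}\mid\mathcal F_{i-1}\big)\le(1-\epsilon)\theta+e^{\psi(-M)}+Cd^{-1/q}.$$
Also $\mathbf E(\xi_i(u)\mid\mathcal F_{i-1})\le\tau+LR-\epsilon M$. For large $M$ and $d$, we therefore have supermartingale differences satisfying (2.1).

Put $\pi^*=\pi B/\theta$. Then $\pi=(\theta/B)\pi^*$ and $1-\pi=(\theta/A)(1-\pi^*)$. Summing over the positions of the down steps gives
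$$\mathbf P(\mathcal E)=(1-\epsilon)^n\theta^nA^{-N}B^{-m}\,\mathbf P\big(\mathrm{Bin}(n,\pi^*)\ge m\big).$$
Let $\epsilon\to0$ and then $N\to\infty$. We have
$$\theta^nA^{-N}B^{-m}\to e^{-\lambda x+gmz^2+fw},\qquad n\pi^*\to\nu(x):=\frac{B\,(\lambda(x+mz)-fw)}{1-B}.$$
Hence
$$\Pi(x)\ge e^{-\lambda x+g(v'+Rb)^2+fw}\,\mathbf P\big(\mathrm{Poisson}(\nu(x))\ge m\big).$$
The last factor tends to $1$ as $x\to\infty$. Letting $v'\uparrow v$ proves the lower bound. For $q=2$, the matching upper bound is (2.3) with $r=R$. ∎

*Proof of (ii).* Take $L=b$, $z\in(Rb/\sqrt m,1)$ and $\tau=(x+m)/N$, with $N$ large. Let the steps be independent, down with probability $\pi=\tau/z^2$ and up otherwise.

Then $\xi_i(u)\ge-1$ on $K_R$. By (5.1), for large $d$,
$$\mathbf E\xi_i(u)\le\pi\big(z^2-z+bRd^{-1/2}\big)\le0.$$
Since $0<z\sqrt m-Rb<v$, formula (5.2) gives $\mathcal E\subseteq\mathcal A(x+Ra)$ for large $N$. Letting $N\to\infty$ and then $z\uparrow1$, we get
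$$\mathbf P(\mathcal E)\to e^{-x-m}\frac{(x+m)^m}{m!}=\frac{m^me^{-m}}{m!}\Big(1+\frac xm\Big)^me^{-x}.$$
It remains to use $m!\le e\sqrt m\,m^me^{-m}$. ∎

*Proof of (iii).* We may assume that $K$ has more than one point. Let $Q\in(0,\infty)$ be the supremum of $\mathbf E\sum_j\|h_j\|^q$ over dyadic martingales in $K$ with at most $m$ steps.

Fix one such martingale $U$, extended to $m$ steps by zero increments. Put $A_j=\sum_{i\le j}\|h_i\|^q$. Let $T$ be the first $j$ with $A_j>Q$, or $T=m$ if there is none. Considering one-step martingales shows that $\|h_j\|^q\le Q$, so $A_T\le2Q$. Moreover,
$$\mathbf E(A_m-A_T)\le Q\,\mathbf P(T<m)\le\mathbf EA_T.\tag{5.3}$$

By the Hahn–Banach theorem, choose predictable linear functionals $\eta_j$ with
$$\|\eta_j\|=\|h_j\|^{q-1},\qquad\eta_j(h_j)=\|h_j\|^q\qquad(j\le T),$$
and $\eta_j=0$ for $j>T$. Put $\xi_j(u)=\varepsilon_j\eta_j(u-U_0)$ and $L_j=\|\eta_j\|$. Then $\sum_jL_j^p=A_T\le a^p$, where $a=(2Q)^{1/p}$. The variable $X=S_m(U_m)$ takes finitely many values, and $\mathbf EX=\mathbf EA_T$ by orthogonality of martingale differences.

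Fix $x>0$ with $z:=x+ca>\max X$, and let $0<\lambda\le1$. Add a final step that does not depend on $u$. Given the past, it equals $z-X$ with probability $e^{-\lambda(z-X)}$, and $-M$ otherwise. Take $M$ so large that its conditional mean is nonpositive and $e^{-\lambda M}\le\lambda^2$.

The earlier steps are bounded and conditionally symmetric. So (2.1) holds for all steps with $g=0$, $V_{i-1}\equiv1$ and $f=C\lambda^2$, where $C$ does not depend on $\lambda$. Apply the assumed inequality with $n=w=m+1$, $b=a$ and $v$ large. Together with Jensen's inequality, it gives
$$e^{-\lambda(z-\mathbf EX)}\le\mathbf Ee^{-\lambda(z-X)}\le e^{-\lambda x+C(m+1)\lambda^2}.$$
Taking logarithms, dividing by $\lambda$ and letting $\lambda\to0$, we obtain $\mathbf EX\le ca$.

By (5.3), $\mathbf EA_m\le2ca$. Taking the supremum over $U$ gives $Q\le2c(2Q)^{1/p}$, that is, $Q^{1/q}\le4c$ at most. Since $m$ is arbitrary and $c_q^{1/q}\le2$, the claim follows. ∎

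## 6. Proof of Theorem 2.6

Put $\gamma=g/\lambda$ and
$$F(t)=\int_0^t\frac{2y\,dy}{1+2\gamma y}=\frac t\gamma-\frac{\log(1+2\gamma t)}{2\gamma^2}.$$
This is an increasing convex bijection of $[0,\infty)$, and (2.7) says that $F(\rho)=v^2$. Let $u_i=S_{i-1}/\|S_{i-1}\|$, or a fixed unit vector $e_0$ if $S_{i-1}=0$.

*The upper bound.* The function $y\mapsto F(\sqrt y)$ is concave, with derivative $1/(1+2\gamma\sqrt y)$. Hence
$$\begin{aligned}F(\|S_i\|)-F(\|S_{i-1}\|)-\|\xi_i\|^2&\le\frac{2\langle S_{i-1},\xi_i\rangle+\|\xi_i\|^2}{1+2\gamma\|S_{i-1}\|}-\|\xi_i\|^2\\&=F'(\|S_{i-1}\|)\big(\langle u_i,\xi_i\rangle-\gamma\|\xi_i\|^2\big).\end{aligned}\tag{6.1}$$
As long as $[S]_k\le v^2$, define $D_k\ge0$ by
$$F(D_k)=F(\|S_k\|)+v^2-[S]_k.$$
Then $D_0=\rho$ and $D_k\ge\|S_k\|$.

Set $\theta_i=F'(\|S_{i-1}\|)/F'(D_{i-1})$ if $D_{i-1}$ is defined and positive, and $\theta_i=0$ otherwise. Thus $\theta_i$ is predictable and lies in $[0,1]$. We claim that, when $[S]_i\le v^2$,
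$$D_i-D_{i-1}\le\theta_i\big(\langle u_i,\xi_i\rangle-\gamma\|\xi_i\|^2\big).\tag{6.2}$$
If $D_{i-1}>0$, this follows from (6.1) and the convexity inequality $F'(D_{i-1})(D_i-D_{i-1})\le F(D_i)-F(D_{i-1})$. If $D_{i-1}=0$, then $S_{i-1}=0$ and $[S]_{i-1}=v^2$. This forces $\xi_i=0$, so both sides vanish.

Condition (2.6) extends to the predictable vector $u_i$, by approximation with countably valued unit vectors and the conditional Fatou lemma. By Jensen's inequality for $t\mapsto t^{\theta_i}$, the process
$$Z_k=\prod_{i\le k}\frac{\exp\{\theta_i(\lambda\langle u_i,\xi_i\rangle-g\|\xi_i\|^2)\}}{1+fV_{i-1}}$$
is a nonnegative supermartingale with $Z_0=1$. On the event in (2.8), summing (6.2) and using the arithmetic–geometric mean inequality give, for some $k$,
$$Z_k\ge e^{\lambda(x-\rho)}(1+fw/n)^{-n}.$$
Ville's inequality proves (2.8).

*The lower bound.* Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and let $J_i$ be as in Section 5. Fix $0<v'<v$, and put $n=2N$, $\sigma^2=v'^2/N$ and $\mu=\gamma\sigma^2$. Define
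$$t_0=0,\qquad t_i^2=(t_{i-1}+\mu)^2+\sigma^2\quad(i\le N),\qquad\tau=\frac{(x-t_N)^+}N.$$
The steps are drawn as follows.

* For $i\le N$, take $V_{i-1}=0$. With probability $1-\epsilon$, let $\xi_i=\mu u_i+\sigma e_{J_i}$.
* For $i>N$, take $V_{i-1}=w/N$. With probability $(1-\epsilon)\min\{1,(1+fw/N)e^{-\lambda\tau}\}$, let $\xi_i=\tau u_i$.

Call these steps *regular*. With the remaining probability, let $\xi_i=y_i\pm Me_0$ with a fair sign, where the predictable vector $y_i$ makes the conditional mean of $\xi_i$ zero.

The vectors $y_i$ are bounded independently of $M$ and $d$. Since $g>0$, the contribution of the irregular steps to (2.6) tends to zero as $M\to\infty$. At a regular step with $i\le N$, we have $e_{J_i}\perp u_i$, so
$$\lambda\langle u,\xi_i\rangle-g\|\xi_i\|^2\le\lambda\sigma|\langle u,e_{J_i}\rangle|.$$
The exponential of the right-hand side has mean $1+O(d^{-1/2})$, uniformly over unit vectors $u$. At a regular step with $i>N$, the exponent is at most $\lambda\tau$. Thus (2.6) holds for large $M$ and $d$.

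If all steps are regular, then $\|S_N\|=t_N$, $\|S_n\|\ge x$ and $W_n=w$. Also $[S]_n=v'^2+N\mu^2+N\tau^2\le v^2$ for large $N$. This happens with probability
$$(1-\epsilon)^n\min\big\{1,(1+fw/N)^Ne^{-\lambda(x-t_N)^+}\big\}.$$
Finally, $t_i^2-t_{i-1}^2\ge\sigma^2(1+2\gamma t_{i-1})$ and $t_i\le t_{i-1}+\mu+\sigma$. Hence
$$F(t_i)-F(t_{i-1})\ge\frac{t_i^2-t_{i-1}^2}{1+2\gamma t_i}\ge\frac{\sigma^2}{1+2\gamma(\mu+\sigma)}.$$
Summing over $i\le N$ gives $\liminf_NF(t_N)\ge v'^2$. Let $\epsilon\to0$, then $N\to\infty$, and then $v'\uparrow v$. The supremum is therefore at least $\min\{1,e^{-\lambda(x-\rho)+fw}\}$, which matches (2.8). ∎

## 7. Proof of Theorems 3.1 and 3.2

In both proofs, $K$ is the unit ball of $H$, $q=2$ and $r=1$.

*Proof of Theorem 3.1.* We have $G_n(\theta_n-\theta)=\sum_{k\le n}\varepsilon_k\phi_k$. Apply Corollary 2.3(i) with
$$\xi_k(u)=\varepsilon_k\langle u,\phi_k\rangle,\qquad V_{k-1}(u)=\sigma^2\langle u,\phi_k\rangle^2,\qquad L_k=\|\varepsilon_k\phi_k\|.$$
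Choosing $u$ in the direction of $G_n(\theta_n-\theta)$ shows that the event of the theorem lies in $\mathcal A(x+a)$. ∎

*Proof of Theorem 3.2.* Apply Corollary 2.4 with $\xi_i(u)=\langle u,X_i-\mu\rangle$, $L_i=\|X_i-\mu\|$ and $b=1$, so that $\bar v=v+1$. Take $x=\bar v\sqrt{2t}+t$ and put $y=\sqrt{2t}/\bar v$. Then $1+x/\bar v^2=1+y+y^2/2\le e^y$. The bound (2.5) is therefore at most $e^{\bar v^2y-x}=e^{-t}$. ∎
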